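Claude

*Autonomous unpublished manuscript*

Note

# Ordered covers for learning with respect to fixed distributions

**Abstract**

Benedek and Itai learn a concept class under a known distribution by returning a member of a minimum cover that disagrees with the fewest examples. We determine how far this rule can be improved by replacing the cover with another list of sets. The examples are error-free and running time is ignored.

For every class, distribution, learning function and sample size, there is a finite list of concepts such that the rule, with ties going to the earliest member, has on every target at most twice the expected error of the given function, plus an arbitrarily small term. The factor 2 is optimal. Moreover, one possibly infinite list serves all sample sizes: its worst-case expected error on $l$ examples is at most four times the optimum on $\lceil l/4\rceil$ examples, plus $O(1/l)$.

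Both a long list and an order are needed. Suppose that $l$ examples suffice for accuracy $\varepsilon$ at constant confidence, where $\varepsilon$ is small and $\varepsilon l$ is large, and that accuracy $\kappa\varepsilon$ is required for a fixed $\kappa\ge4$. Ordered lists whose length is at most the $p$th power of the minimum cover size need $\Theta(l\log(1/\varepsilon)/p)$ examples in the worst case, for $p$ from 1 up to a small constant times $\log(1/\varepsilon)$. If ties may be broken arbitrarily and $l\le\varepsilon^{-4/3}$, lists of unrestricted length need $\Theta(l\log(1/\varepsilon))$ examples in the worst case.

## 1. Introduction

Benedek and Itai [3] proved that a concept class is learnable with respect to a known distribution exactly when it has a finite cover at every accuracy. Their *best-agreement* function fixes a minimum cover in advance and returns any member with the fewest disagreements with the sample. Their upper and lower bounds on the number of examples differ by a factor of order $1/\varepsilon$, apart from a constant change in accuracy. Local covering numbers [6, 12] reduce the possible loss of best agreement to a factor of order $\log(1/\varepsilon)$. We ask whether this last factor is real, and whether a better choice of cover removes it.

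Nearly optimal *randomized* rules that return a concept are known. A concept drawn from the posterior has, on average over the prior, at most twice the Bayes error (see Haussler et al. [8]). Asilis et al. [1] showed that, for finite problems with a known distribution, a randomized form of regularization attains the optimal worst-case expected error up to a constant factor. The classical deterministic rule returns the first consistent concept of a fixed list. This is Gold's identification by enumeration [7], and a form of Occam's razor [4]. To our knowledge, it was not known to be optimal for every class and distribution.

Logarithmic lower bounds are known for badly chosen consistent concepts [2, 9]. When the distribution is unknown, they are also known for all functions that return concepts [5]. These bounds do not answer our question, since our list may depend on the distribution and may contain sets outside the class.

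In Section 3 we show that, at any given sample size, a suitable list of concepts comes within a factor 2 of any given learning function, up to an arbitrarily small additive term. The rule is deterministic, the class may be infinite, and the comparison holds for each target separately. No ordered list of sets guarantees a smaller factor. In Section 4 we construct one list for all sample sizes, at the cost of constant factors and an additive $O(1/l)$.

The remaining sections give lower bounds. In Section 5 we find the tradeoff between the length of an ordered list and the number of examples. In particular, the function of [3] can lose a factor $\log(1/\varepsilon)$, and polynomially longer ordered lists do not help. In Section 6 we show that, for $1/\varepsilon\le l\le\varepsilon^{-4/3}$ and arbitrary tie-breaking, there are classes for which every list loses this factor.

Throughout, the examples are error-free, and we count examples rather than computation.

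## 2. Best agreement for distribution D

Let $D$ be a distribution over $X$ and $C$ a nonempty class of measurable sets, called *concepts*. Write $d(a,b)=D(a\oplus b)$. Two sets are *$\varepsilon$-close* if $d(a,b)<\varepsilon$, and *$\varepsilon$-far* otherwise. An *$\varepsilon$-cover* is a family containing a set $\varepsilon$-close to each concept. The least size of an $\varepsilon$-cover is $n_D(\varepsilon)$.

Let $\Omega_l=X^l\times\{0,1\}^l$ be the set of labeled samples of size $l$. Let $\lambda$ be the product of $D^l$ and counting measure. For a set $b$, let $E_b\subseteq\Omega_l$ consist of the samples consistent with $b$. The restriction of $\lambda$ to $E_c$ is exactly the distribution of a random sample of the target $c$.

A *learning function* $f$ maps samples to sets. We assume that the relation $x\in f(s)$ is jointly measurable. The expected error of $f$ is
$$\mathrm{err}_f(c,l)=\int_{E_c}d(f(s),c)\,d\lambda(s).$$
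The pair $(C,D)$ is *$(\varepsilon,l)$-learnable* if some function, given $l$ examples of any $c\in C$, returns a set $\varepsilon$-close to $c$ with probability at least $15/16$.

**Definition** (*Best agreement*). A *list* $B$ is a nonempty finite or infinite sequence of measurable sets. Its *minimizers* on a sample are its members with the fewest disagreements. The function $f_B$ returns the first minimizer.

If $B$ has a consistent member, then $f_B$ returns the first consistent member. A list may depend on $C$ and $D$, but not on the sample.

We write $\log$ for the base 2 logarithm. We use the Chernoff and Hoeffding inequalities, and the bound $\sum_{i\le t}\binom li\le(el/t)^t$ for $0<t\le l$.

## 3. Ordered covers

The following lemma is a local search argument, in the spirit of those used for median orders of tournaments [10].

**Lemma 3.1.** *Let $(\Omega,\lambda)$ be a measure space and $w_0\ge0$ an integrable function. For each $b$ in a set $A$, let $E_b\subseteq\Omega$ and $w(\cdot,b)\ge0$ be measurable. For a finite sequence $B$ in $A$, put $w_B(s)=w(s,b)$, where $b$ is the first member of $B$ with $s\in E_b$. If there is none, put $w_B(s)=w_0(s)$.*

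*For every $\eta>0$ there is a possibly empty sequence $B$, of length at most $\eta^{-1}\int w_0\,d\lambda$, such that*
$$\int_{E_b}w_B\,d\lambda\le\int_{E_b}w(s,b)\,d\lambda(s)+\eta\qquad\text{for all }b\in A.$$
*If $A$ is finite, some sequence satisfies these inequalities with $\eta=0$.*

**Proof.** Start with the empty sequence. While some $b$ violates its inequality, put $b$ at the front and delete its old occurrence, if any. This replaces $w_B$ by $w(\cdot,b)$ on $E_b$ and changes nothing outside $E_b$. Hence the nonnegative quantity $\int w_B\,d\lambda$ decreases by more than $\eta$. There are therefore at most $\eta^{-1}\int w_0\,d\lambda$ steps. If $A$ is finite and $\eta=0$, the process stops because no sequence can recur. □

**Theorem 3.2.** *For every $C$, $D$, learning function $f$, sample size $l$ and $\eta>0$, there is a finite list $B$ of concepts such that*
$$\mathrm{err}_{f_B}(c,l)\le2\,\mathrm{err}_f(c,l)+\eta\qquad\text{for all }c\in C.$$
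*If $C$ is finite, we may take $\eta=0$.*

**Proof.** Apply Lemma 3.1 to $\Omega_l$, with $A=C$, $w(s,b)=d(f(s),b)$ and $w_0=1$. If the resulting sequence is empty, add any concept; this does not increase $w_B$. For every sample, $d(f(s),f_B(s))\le w_B(s)$. By the triangle inequality,
$$\mathrm{err}_{f_B}(c,l)\le\mathrm{err}_f(c,l)+\int_{E_c}w_B\,d\lambda\le2\,\mathrm{err}_f(c,l)+\eta.\qquad\Box$$

The theorem also holds for randomized $f$: average $w$ over its coin tosses. We next bound the length of the list.

**Theorem 3.3.** *Let $(C,D)$ be $(\varepsilon,l)$-learnable, with $\varepsilon\le1/16$, $\varepsilon l\ge1$ and $N=n_D(\varepsilon)<\infty$. There is a list $B$ of at most $N\varepsilon^{-17\varepsilon l}$ concepts such that, on $l$ examples of any target, $f_B$ is $2\varepsilon$-close to the target with probability at least $3/4$.*

**Proof.** Let $f$ witness learnability. Fix a minimum $\varepsilon$-cover, and let $T$ consist of the samples on which some member of the cover has at most $16\varepsilon l$ disagreements. By Markov's inequality, the sample of any target lies in $T$ with probability at least $15/16$. Counting labelings gives $\lambda(T)\le N\varepsilon^{-16\varepsilon l}$.

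Apply Lemma 3.1 with $\eta=1/16$ and $w_0$ the indicator of $T$. Let $w(s,b)=1$ if $s\in T$ and $d(f(s),b)\ge\varepsilon$, and let $w(s,b)=0$ otherwise. The resulting length is at most $16\lambda(T)\le N\varepsilon^{-17\varepsilon l}$.

For every target $c$, we have $w_B=1$ with probability at most $1/8$. Thus, with probability at least $3/4$, the sample $s$ lies in $T$, $w_B(s)=0$, and $d(f(s),c)<\varepsilon$. In this case $B$ has a consistent member, and the first one is $\varepsilon$-close to $f(s)$. □

In particular, this list is a $2\varepsilon$-cover. The next example shows that the factor 2 in Theorem 3.2 cannot be reduced. This remains so for lists of arbitrary sets, for worst-case error, and for errors of order $1/l$.

**Example 3.4.** Let $D$ be uniform on $[0,1]$, $K\ge400$, $l\ge2K$ and $a=K/l$. Put $\Delta=[0,a]$, $C=\{\emptyset,\Delta\}$ and $p_0=(1-a)^l$. One example in $\Delta$ identifies the target. Returning half of $\Delta$ when there is no such example gives expected error $ap_0/2$ on both targets.

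**Claim.** *For every list $B$, the expected error of $f_B$ is at least $(1-19/\sqrt K)ap_0$ on one of the targets.*

**Proof.** We may assume that both errors are at most $ap_0$. Exactly two examples fall in $\Delta$ with probability $p_2\ge p_0K^2/4$.

Let $h$ be the output on $l-2$ independent uniform points outside $\Delta$, all labeled 0. Put $\theta=D(h\cap\Delta)/a$ and $\omega=D(h\setminus\Delta)$. Adding two examples that agree with $h$ does not change the output. Summing over the two targets,
$$2ap_0\ge p_2\,\mathbb E\big[(1-\theta)^2(a\theta+\omega)+\theta^2(a(1-\theta)+\omega)\big]\ge\tfrac12p_2\,\mathbb E\,d(h,C),$$
where $d(h,C)=\omega+a\min(\theta,1-\theta)$. Hence $\mathbb E\,d(h,C)\le16a/K^2$.

Call a set *near* if its distance from $C$ is at most $aK^{-3/2}$. Then $h$ is near with probability at least $1-16/\sqrt K$. Let $b$ be the first near member of $B$.

Condition on all $l$ examples missing $\Delta$. Then $b$ is consistent with probability at least $1-2/\sqrt K$. If in addition the output on the first $l-2$ examples is near, that output is $b$, and so is the output on all $l$ examples. Since $b$ is at distance at least $a(1-K^{-3/2})$ from one target, the claim follows. □

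## 4. One order for all sample sizes

The lists of Section 3 depend on $l$. We now remove this dependence. All constants in this section are absolute.

**Theorem 4.1.** *For every $C$, $D$ and learning function $f$, there is a possibly infinite list $B$ of concepts with the following property. For every $c\in C$, every $n\in\{1,2,4,\ldots\}$ and every $l$ with $2n\le l<4n$,*
$$\mathrm{err}_{f_B}(c,l)\le4\,\mathrm{err}_f(c,n)+O(1/l).$$

Moving a concept forward to help at one sample size may do harm at all the others. We take the concepts from nested covers, which makes this harm summable.

**Proof.** *Covers.* Choose $A_0\subseteq A_1\subseteq\cdots\subseteq C$, where $A_r$ is a maximal set of pairwise $2^{-r}$-far concepts. Each $A_r$ is a $2^{-r}$-cover, possibly infinite. Let $A=\bigcup A_r$. For $b\in A$, let $\sigma(b)=2^{-r}$ for the least $r$ with $b\in A_r$. Distinct members of $A$ satisfy $d(b,b')\ge\min(\sigma(b),\sigma(b'))$.

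Fix $c$ and consider the $b\in A$ with $d(b,c)<\sigma(b)/4$. If $b,b'$ are two of them and $d(b,c)\le d(b',c)$, then $d(b,b')>4d(b,c)$, and hence $d(b',c)>3d(b,c)$. Since $ue^{-lu}\le\frac32\int_{u/3}^ue^{-lv}\,dv$, it follows that
$$\sum_{b\in A:\ d(b,c)<\sigma(b)/4}d(b,c)(1-d(b,c))^l\le\frac3{2l}.\tag{1}$$

*Costs.* Let $\Omega$ be the disjoint union of copies of $(\Omega_l,\lambda)$, one for each pair $(n,l)$ with $n$ a power of two and $2n\le l<5n$. Extend the sets $E_b$ to $\Omega$.

For $s$ in the copy $(n,l)$, let $g$ be the output of $f$ on the first $n$ examples. Let $\hat e$ be the fraction of the next $n$ examples that disagree with $g$. Put
$$z(s,b)=\begin{cases}n\,d(b,g)&\text{if }d(b,g)>2\hat e\text{ and }d(b,g)\ge\sigma(b)/8,\\0&\text{otherwise.}\end{cases}$$
Suppose the examples are labeled by $b$, and condition on $g$. With $u=n\,d(b,g)$, the probability that $d(b,g)>2\hat e$ is at most $e^{-u/8}$. So each copy contributes at most
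$$\sup_{u\ge n\sigma(b)/8}u^6e^{-u/8}=O(e^{-n\sigma(b)/128})$$
to the integral of $z(\cdot,b)^6$ over $E_b$. There are $3n$ copies for each $n$. Summing over powers of two,
$$\int_{E_b}z(s,b)^6\,d\lambda(s)=O(1/\sigma(b)).\tag{2}$$

*The list.* We concatenate finite blocks $B_1,B_2,\ldots$ of members of $A$. Let $t_0=0$. Given the blocks before $B_J$, choose an integer $t_J>t_{J-1}$ such that
$$\sum_{b\in B_1\cup\dots\cup B_{J-1}}d(b,c)(1-d(b,c))^l\le\frac2l\qquad\text{for all }c\in C,\ l\ge t_J.\tag{3}$$
This is possible because these finitely many concepts are pairwise $\sigma_0$-far for some $\sigma_0>0$. At most one of them is $\sigma_0/2$-close to $c$, and it contributes at most $1/l$. Each of the others contributes at most $e^{-l\sigma_0/2}$.

Remove from $\Omega$ the samples consistent with a member of an earlier block. Apply Lemma 3.1 to the remaining space, with $\eta=1$ and $w=z^6$. Let $w_0=n^6$ on the copies with $n\le t_J$, and $w_0=0$ on the others. The resulting sequence is $B_J$. Put $Z_J=w_{B_J}^{1/6}$ on the remaining samples and $Z_J=0$ on the removed ones. By (2),
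$$\int_{E_b}Z_J^6\,d\lambda=O(1/\sigma(b))\qquad\text{for all }b\in A.\tag{4}$$

Fix $c$ and $n=2^i$. Draw $5n$ examples of $c$, and let $s_l$ consist of the first $l$ of them, regarded as a point of the copy $(n,l)$.

**Claim.** *For every $J$, we have $\sum_{l=2n}^{5n-1}\mathbb E\,Z_J(s_l)^2=O(n)$.*

**Proof.** Let $Z=Z_J(s_L)$, where $L$ is independent and uniform on $\{2n,\ldots,5n-1\}$. For an integer $t\ge0$, choose $b\in A_{i+t}$ that is $2^{-i-t}$-close to $c$. It disagrees with one of the $5n$ examples with probability at most $5\cdot2^{-t}$. Since $1/\sigma(b)\le2^tn$, (4) and Markov's inequality give
$$\Pr(Z>u)\le5\cdot2^{-t}+O(2^tu^{-6}).$$
For $u\ge1$, take $t=\lceil3\log u\rceil$. Then $\Pr(Z>u)=O(u^{-3})$, so $\mathbb EZ^2=O(1)$. □

We return to the theorem. Let $2n\le l<4n$, choose $J$ with $t_{J-1}<n\le t_J$, and put $b=f_B(s_l)$. By (3), consistent outputs from $B_1,\ldots,B_{J-2}$ contribute at most $2/l$ to the expected error.

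Suppose the first consistent member lies in $B_I$, where $I\in\{J-1,J\}$ and $I\ge1$. There are three cases.

(a) If $d(b,g)\le\max(2\hat e,d(g,c))$, then $d(b,c)\le2\hat e+2d(g,c)$. The total contribution of this case is at most $4\,\mathrm{err}_f(c,n)$.

(b) If (a) fails, then $d(b,c)\le2d(b,g)$. If also $d(b,g)<\sigma(b)/8$, the contribution is at most $3/(2l)$, by (1).

(c) Otherwise $Z=Z_I(s_l)$ equals $n\,d(b,g)$, and $d(b,c)\le2Z/n$.

Let $G_I$ be the event of case (c). Add to $G_J$ the event that the first $J$ blocks have no consistent member. On that event $Z=n$, so again $d(b,c)\le2Z/n$.

Condition on a sample $s_l$ in $G_I$. For $0\le j<n$, we have $Z_I(s_{l+j})=Z$ with probability at least $(1-d(b,c))^j$. Moreover,
$$\sum_{j<n}(1-d(b,c))^j\ge\frac n{1+n\,d(b,c)}\ge\frac n{1+2Z}.$$
The claim now gives $\mathbb E[\mathbf 1_{G_I}Z^2/(1+2Z)]=O(1)$. Since $Z^2/(1+2Z)\ge Z/2-1/4$, we obtain $\mathbb E[\mathbf 1_{G_I}Z]=O(1)$. Each $G_I$ therefore contributes $O(1/n)=O(1/l)$. □

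Let $R(l)=\inf_f\sup_{c\in C}\mathrm{err}_f(c,l)$. This is nonincreasing in $l$. Taking $f$ within $1/n$ of the optimum at each sample size $n$ gives the following.

**Corollary 4.2.** *For every $C$ and $D$ there is a possibly infinite list $B$ of concepts such that, for all $l$,*
$$\sup_{c\in C}\mathrm{err}_{f_B}(c,l)\le4R(\lceil l/4\rceil)+O(1/l).$$

## 5. The size of the cover

We first record what a small cover achieves without an order. The proof combines the counting of labelings in [3, Lemma 4.8] (see also [11]) with the standard localization argument [6, 12].

**Lemma 5.1.** *Let $(C,D)$ be $(\varepsilon,l)$-learnable, with $\varepsilon\le1$, $\varepsilon l\ge1$ and $N=n_D(\varepsilon)<\infty$. Let $B$ be a maximal set of pairwise $2\varepsilon$-far concepts. Then $|B|\le N$. On*
$$m\ge\min\{256\,l\ln(e/\varepsilon),\ 32\ln(2N)/\varepsilon\}$$
*examples of any target, with probability at least $3/4$ all minimizers are $4\varepsilon$-close to the target.*

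**Proof.** No set is $\varepsilon$-close to two members of $B$, so $|B|\le N$.

Let $f$ witness learnability. Fix $c\in C$ and $r\ge\varepsilon$, and let $b\in B$ satisfy $d(b,c)<2r$. Draw $l$ points. With probability greater than $1/3$, the concepts $b$ and $c$ differ on at most $4rl$ of them and $f$, given the labels of $b$, returns a set $\varepsilon$-close to $b$. On fixed points, distinct $b$ with these two properties have distinct labelings. Hence at most $3(e/\varepsilon)^{4rl}$ members of $B$ are $2r$-close to $c$.

Some member of $B$ is $2\varepsilon$-close to $c$. On $m$ examples it has fewer than $3\varepsilon m$ disagreements, except with probability at most $e^{-\varepsilon m/6}$. A member at distance at least $r\ge4\varepsilon$ has at most $3\varepsilon m$ disagreements with probability at most $e^{-rm/32}$. So the failure probability is at most
$$e^{-\varepsilon m/6}+\sum_{r=4\varepsilon,8\varepsilon,16\varepsilon,\ldots}\min\{N,3(e/\varepsilon)^{4rl}\}\,e^{-rm/32}<\tfrac14.\qquad\Box$$

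The next theorem shows that, in the worst case, the bound of order $(\log N)/\varepsilon$ cannot be beaten by lists much shorter than those of Theorem 3.3.

**Theorem 5.2.** *For every $\kappa\ge1$ there is $\alpha\in(0,1/4]$ with the following property. Let $\varepsilon\le\alpha$, $\varepsilon l\ge1/\alpha$ and $2^{\varepsilon l}\le N\le\varepsilon^{-\alpha\varepsilon l}$, and let $D$ be uniform on $[0,1]$. There is a finite class $C$ such that:*

(i) *$(C,D)$ is $(\varepsilon,l)$-learnable and $n_D(\varepsilon)\le N$;*

(ii) *for every list $B$ of at most $\varepsilon^{-\alpha\varepsilon l}$ sets and every $m\le\alpha(\log N)/\varepsilon$, there is a target such that, on $m$ examples, $f_B$ is $\kappa\varepsilon$-far from it with probability greater than $1/2$.*

**Proof.** Put
$$k=\Big\lfloor\frac{\varepsilon l}{4\ln(128\kappa)}\Big\rfloor,\qquad r=\Big\lfloor\frac{\log N}{\varepsilon l}\Big\rfloor,\qquad q=2^r,\qquad n=kr.$$
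Then $2^n\le N$ and $q\le\varepsilon^{-1/4}$. If $\alpha$ is small enough in terms of $\kappa$, then also
$$k\ge64,\qquad4\kappa\varepsilon\le\tfrac12,\qquad|B|\le\varepsilon^{-k/64},\qquad m\le m_0:=\frac n{160\kappa\varepsilon}.$$

*The class.* Cut $Y=[0,4\kappa\varepsilon)$ into $n$ equal pieces. For $u\in\{0,1\}^n$, let $Y_u$ be the union of the pieces whose bit is 1. Regard $u$ as $k$ words $u_1,\ldots,u_k$ of $r$ bits.

Cut $[\frac12,1]$ into $kq$ equal *windows* $W_{j,v}$, where $1\le j\le k$ and $v\in\{0,1\}^r$. Let $z$ be the power of two in $(\varepsilon/4,\varepsilon/2]$, and put $\beta=2qz\le q\varepsilon$. Cut each window into $\lceil8m_0^2\rceil$ equal cells, and each cell into $1/\beta$ equal parts.

A concept consists of some $Y_u$ together with one part from every cell of the windows $W_{j,u_j}$. It has measure $z/k$ in each of these $k$ windows. A positive example outside $Y$ is called a *hint*.

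The sets $Y_u$ form an $\varepsilon$-cover. A hint in $W_{j,u_j}$ reveals $u_j$, and $l$ examples contain no such hint with probability at most $e^{-zl/k}\le1/(128\kappa)$. Return a set $Y_{u'}$ in which all revealed words are correct. Its expected error on $Y$ is at most $\varepsilon/32$. With probability at least $15/16$, its total error is less than $\varepsilon/2+z\le\varepsilon$. This proves (i).

*A random target.* For (ii), choose the target uniformly from $C$. Call a set $h$ *thin* if $D(h\setminus Y)\le2\kappa\varepsilon$. Say that $h$ *matches* $u$ if $d(h\cap Y,Y_u)<\kappa\varepsilon$. A set $\kappa\varepsilon$-close to the target is thin and matches $u$. By Hoeffding's inequality, a fixed set matches a random $u$ with probability at most $e^{-n/8}$.

Two examples share a cell with probability at most $1/8$. At this cost in probability, we may assume that, given $u$, the points in the windows $W_{j,u_j}$ are labeled 1 independently, each with probability $\beta$.

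The number of hints in a fixed thin set is then binomial given $u$, with mean at most
$$2\kappa\varepsilon\beta m\le krq\varepsilon/80\le k\sqrt\varepsilon/80.$$
It exceeds $t=k/16$ with probability at most $\varepsilon^{k/32}$. So the probability that some thin member of $B$ contains more than $t$ hints is at most $\varepsilon^{k/64}\le1/8$.

It remains to bound the probability $P$ that the output $h$ matches $u$ and contains at most $t$ hints. We use a compression argument (compare [13]). Delete the hints outside $h$. Each deletion lowers the disagreement count of $h$ by one, and every other count by at most one. Hence $h$ remains the first minimizer.

Let $\nu$ be the measure on labeled points that has density 1 for both labels on $Y$, and for the label 0 outside $Y$. Its mass is $1+4\kappa\varepsilon$. Let $\pi_{j,v}$ have density $\beta$ on $W_{j,v}$, with label 1. Its mass is $z/k$. Given $u$, the distribution of one example is at most $\nu+\sum_j\pi_{j,u_j}$.

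Fix the positions $I$ of the retained hints, with $|I|\le t$, and the positions $J$ of the deleted hints. Fix also the index $j$ of each retained hint. The resulting product measure on the undeleted examples depends on at most $t$ words of $u$. Conditional on these words, any fixed output matches $u$ with probability at most $q^te^{-n/8}$. Summing over the indices $j$, and over disjoint $I$ and $J$, gives
$$P\le q^te^{-n/8}\sum_{I,J}z^{|I|+|J|}(1+4\kappa\varepsilon)^{m-|I|-|J|}\le q^te^{-n/8}(1+5\kappa\varepsilon)^m\le e^{-n/32}.$$
Thus the average probability of success is at most $\frac18+\frac18+e^{-2}<\frac12$. □

**Corollary 5.3.** *Fix $\kappa\ge4$. Let $\alpha,\varepsilon,l$ be as in Theorem 5.2, and let $1\le p\le\alpha\log(1/\varepsilon)$. Consider the least sample size at which some $f_B$ with $|B|\le n_D(\varepsilon)^p$ is $\kappa\varepsilon$-close to every target with probability at least $3/4$. Its maximum over $(\varepsilon,l)$-learnable pairs with $n_D(\varepsilon)<\infty$ is*
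$$\Theta\big(l\log(1/\varepsilon)/p\big),$$
*with constants depending only on $\kappa$.*

**Proof.** For the lower bound, take $N=\varepsilon^{-\alpha\varepsilon l/p}$ in Theorem 5.2.

For the upper bound, let $N=n_D(\varepsilon)$. If $p<2$, use the first bound of Lemma 5.1. If $p\ge2$ and $N^{p-1}\ge\varepsilon^{-17\varepsilon l}$, use Theorem 3.3. Otherwise $\log N\le34\varepsilon l\log(1/\varepsilon)/p$, and the second bound of Lemma 5.1 applies. □

**Notes.** (1) The random target in Theorem 5.2 does not depend on the list. So the bound also holds for random orders, and hence for uniformly random tie-breaking.

(2) Theorem 5.2 covers the lists used in [3]. On $m$ examples, that function uses a minimum $1/(2E)$-cover whose size $M$ satisfies $54E\ln M\le m$. If $1/(2E)\ge\varepsilon$, then $M\le N$. Otherwise $\ln M\le\varepsilon m/27\le\ln N$.

## 6. Covers without an order

In [3], any minimizer may be returned. One could try to imitate an order by building deliberate errors into the less preferred members of the list. We give a class for which every such attempt fails.

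**Theorem 6.1.** *Let $\kappa\ge1$, let $\varepsilon$ be sufficiently small in terms of $\kappa$, and let $1/\varepsilon\le l\le\varepsilon^{-4/3}$. There are a finite class $C$ of monotone disjunctions and a product distribution $D$ on a boolean cube such that:*

(i) *some function identifies every target exactly from $l$ examples, with probability at least $15/16$;*

(ii) *for every list $B$ of sets and every $m\le l\ln(1/\varepsilon)/64$, there is a target such that, on $m$ examples, with probability greater than $1/3$ some minimizer is $\kappa\varepsilon$-far from it.*

**Proof.** Put
$$m_0=\frac{l\ln(1/\varepsilon)}{64},\qquad\rho=128\kappa\varepsilon,\qquad T=\lfloor4\kappa\varepsilon m_0\rfloor+1,\qquad F=\lfloor\varepsilon^{-\rho l/16}\rfloor.$$
Then $\rho l\ge128$. Since $l\le\varepsilon^{-4/3}$, for small $\varepsilon$ we have
$$T\rho\le\sqrt\varepsilon,\qquad(m_0+1)\varepsilon^2+6T\rho^2m_0\le\tfrac1{12}.\tag{5}$$

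Take the complete $F$-ary tree of depth $T$, with one boolean variable for each node other than the root. Under $D$ the variables are independent, and each equals 1 with probability $\rho$. For each node $v$, let $c_v$ be the disjunction of the variables on the path from the root to $v$. Distinct concepts are at distance at least $\rho(1-\rho)^T\ge\rho/2\ge2\kappa\varepsilon$.

(i) Return a consistent concept of least depth. The analysis resembles that of a random tree code. Let $c_v$ be the target, and let $v_r$ be the ancestor $r\ge1$ levels above $v$.

The set $c_v\setminus c_{v_r}$ has probability at least $r\rho/2$. It contains at least $r\rho l/4$ examples, except with probability at most $e^{-r\rho l/16}\le e^{-8r}$.

At most $2F^r$ nodes $u$ are no deeper than $v$ and have $v_r$ as their last common ancestor with $v$. Condition on the variables of $c_v$. Each example in $c_v\setminus c_{v_r}$ then belongs to $c_u$ independently, with probability at most $r\rho\le\sqrt\varepsilon$. The probability of a wrong output is therefore at most
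$$\sum_{r\ge1}\big(e^{-8r}+2F^r\varepsilon^{r\rho l/8}\big)\le\sum_{r\ge1}\big(e^{-8r}+2\varepsilon^{8r}\big)<\tfrac1{16}.$$

(ii) Let $B_v$ consist of the members of $B$ that are $\kappa\varepsilon$-close to $c_v$. These families are disjoint. Call $\mathbf x\in X^m$ *good for $v$* if all minimizers lie in $B_v$ when $\mathbf x$ is labeled by $c_v$. Suppose, for a contradiction, that for every $v$ a random $\mathbf x$ is good for $v$ with probability at least $2/3$.

Every $B_v$ is then nonempty. Delete the members of $B$ that lie in no $B_v$; good samples remain good. Every remaining member is within distance $3T\rho$ of every concept.

Let $e_v(\mathbf x)$ be the least number of disagreements of a member of $B$ with $c_v$ on $\mathbf x$, and put $a_v=\mathbb E\,e_v(\mathbf x)$. Since $B_v$ is nonempty,
$$0\le a_v\le\kappa\varepsilon m.\tag{6}$$

**Claim.** *Every internal node $v$ has a child $w$ with $a_w\ge a_v+1/4$.*

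**Proof.** Choose a uniformly random child $w$ and an independent $\mathbf x$ with distribution $D^m$. Form $\mathbf x'$ by replacing each point whose variable $w$ equals 1 by an independent point from $D$, conditioned on that variable being 0. The concepts $c_v$ and $c_w$ agree on $\mathbf x'$.

Put $\theta=(1-\rho)^m\ge\varepsilon^{\rho l/32}$. Then $F\theta\ge\varepsilon^{-4}/2$. Averaged over $w$, the distribution of $\mathbf x'$ has density $Q/(F\theta)$ with respect to $D^m$, where $Q$ counts the children of $v$ whose variable is 0 on all $m$ points. Under $D^m$, $Q$ is binomial with parameters $F$ and $\theta$. So the total variation distance between the two distributions is at most $\frac12(F\theta)^{-1/2}\le\varepsilon^2$.

Let $G$ be the event that $\mathbf x$ is good for $w$ and $\mathbf x'$ is good for $v$. It follows that
$$\Pr(G)\ge\tfrac13-\varepsilon^2,\qquad\mathbb E\,e_v(\mathbf x')\ge a_v-m\varepsilon^2.$$

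Let $h$ be the first minimizer on $\mathbf x$ labeled by $c_w$. Let $U$ be the number of new points of $\mathbf x'$ on which $h$ disagrees with $c_w$. Then
$$\mathbb EU\le\rho m\cdot\frac{3T\rho}{1-\rho}\le6T\rho^2m.$$
On $\mathbf x'$, the set $h$ has at most $e_w(\mathbf x)+U$ disagreements with $c_v$. If $G$ occurs, then $h\in B_w$, so $h$ is not a minimizer on $\mathbf x'$. Hence
$$e_v(\mathbf x')\le e_w(\mathbf x)+U-\mathbf 1_G.$$
Taking expectations and using (5), the average of $a_w$ over the children is at least $a_v+\frac13-\frac1{12}$. □

Applying the claim $T$ times from the root gives a leaf $v$ with $a_v\ge T/4>\kappa\varepsilon m$. This contradicts (6). □

For $\kappa\ge4$, Lemma 5.1 shows that the bound in (ii) is tight up to a constant factor.

The bad choice of minimizer does not require knowing the target. Consider the rule that, whenever possible, picks a minimizer $\kappa\varepsilon$-far from the output of the function in (i). If $m\ge l$, this rule fails on the target in (ii) with probability greater than $\frac13-\frac1{16}>\frac14$.

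## 7. Conclusions

For a fixed distribution and error-free examples, best agreement over a suitable list is optimal up to constant factors, with an additive error $O(1/l)$ if one list must serve all sample sizes. Two features of the function in [3] stand in the way: the cover is as small as possible, and ties are left unresolved. Each of them alone can cost a factor $\log(1/\varepsilon)$.

**Open problems.** Theorem 6.1 assumes $l\le\varepsilon^{-4/3}$. Does the order become unnecessary when $l$ is a sufficiently large power of $1/\varepsilon$? We also do not know the best constants in Theorem 4.1. In particular, can one list attain the factor 2 of Theorem 3.2 at every sample size, up to an additive $O(1/l)$?
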